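# Sound Combiners of Quadratic Size for Logistic SGD at Bounded Staleness

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) is hard to parallelize because a processor holding a later block of examples does not know the model from which that block should start. SymSGD has the processor send a *model combiner*, the Jacobian of its block. This is exact for least squares but only first-order accurate for logistic regression. This paper constructs a combiner that achieves any prescribed accuracy.

Consider logistic regression with $f$ features, examples of norm at most 1, and learning rates at most 4. One pass over any sequence of examples yields a summary of $O(e^{24R}f^2/\varepsilon^2)$ numbers in expectation, however long the sequence is. From any fixed starting model within distance $R$ of a reference model, the summary predicts the result of SGD with root-mean-square error at most $\varepsilon R$. One round of communication therefore reproduces, to any prescribed accuracy, a sequential run that stays within distance $R$ of its start.

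When $R$ and $f/R$ exceed a constant, $\Omega(e^{R/8}f^2)$ bits are necessary at a small constant error, so neither the quadratic nor the exponential factor can be removed. For the perceptron and the unregularized hinge loss, sequences of up to $e^{\Omega(f)}$ examples admit no substantial compression in the worst case.

## 1 Introduction

Each step of SGD starts from the model produced by the previous step. Common parallel variants give up this dependence. Hogwild! (Niu et al., 2011) applies updates computed from stale models, and averaging methods (Zinkevich et al., 2010) merge independent runs. Both can learn well, but they do not in general return the model that sequential SGD would return.

Maleki, Musuvathi and Mytkowicz (2017) proposed to keep the dependence by summarizing each block of examples as a function of its unknown starting model. Their algorithm, SymSGD, runs the block from a shared model $w_g$ and records the $f\times f$ Jacobian of that run. Once the true start $w_g+\Delta w$ is known, the Jacobian corrects for the staleness $\Delta w$. For nonlinear updates this correction leaves a second-order error, and enlarging SymSGD's sketch of the Jacobian does not reduce that error.

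This leaves open whether a truly sound combiner exists. Can the effect of $N$ nonlinear SGD steps on an unknown model be described, to arbitrary accuracy, by something about as small as one Jacobian? The obvious candidates are too large. A Taylor expansion of order $k$ has about $f^{k+1}$ coefficients. A table of starting points has size exponential in $f$. A list of the examples grows with $N$.

This paper answers the question for logistic regression and similar losses, assuming examples of norm at most 1 and stable learning rates.

- **Sound combiners exist.** For $\|\Delta w\|\le R$, it suffices to keep the linear part of every step and the nonlinear part of only $O(e^{24R}f/\varepsilon^2)$ sampled steps (Theorem 2.1). We make no assumption on the order or distribution of the examples, and we need neither strong convexity nor a bound on the margins.
- **Their size is optimal in $f$ and necessarily exponential in $R$.** The lower bound holds for every encoding when $R$ and $f/R$ are large enough. For the perceptron and the unregularized hinge loss, essentially all the data must be sent, already at $R=1$ (Theorem 5.1).
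- **Rounds can replace size.** Suppose a logistic run stays within distance $R$ of its start, and messages have $s$ bits, with $s$ at least a fixed polynomial in the other parameters. Then $P$ processors reproduce the run in $O(1+R\log P/\log s)$ rounds (Theorem 4.2). Given enough features, $\Omega(\min\{P,R/\log s\})$ rounds are necessary (Theorem 5.2).

The main step is a bound on how long different starting models can keep disagreeing. The nonlinearity of an example matters only if they still disagree about its margin. For a single pair of starts, total disagreement is bounded because each step dissipates it. A combiner must serve all starts, and a different start may be the worst one at every example. We show that the curvature-weighted sum of these worst cases is still at most $fe^{O(R+1)}$, for every $N$.

The results concern communication. Building a combiner takes $O(R+1)$ times the arithmetic of building the dense Jacobian, and the constants have not been optimized.

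## 2 Parallel SGD with Sound Combiners

All vector norms are Euclidean. An example is a pair $(x_t,\phi_t)$, where $x_t\in\mathbb R^f$ satisfies $\|x_t\|\le1$ and $\phi_t$ is the loss, as a function of the margin, multiplied by the learning rate. SGD performs the steps

$$w_t=w_{t-1}-\phi_t'(x_t\cdot w_{t-1})\,x_t .$$

For a sequence $D$ of $N$ examples, $S_D(w)$ denotes the final model when $w_0=w$. We call an example *regular* if $\phi_t$ is $C^3$ and

$$0\le\phi_t''\le1,\qquad |\phi_t'''|\le\phi_t''. \tag{1}$$

We assume that $\phi_t$ is specified by $O(1)$ numbers and that its derivatives cost $O(1)$ to evaluate. The second condition in (1), due to Bach (2010), gives

$$e^{-|a|}\phi_t''(u)\le\phi_t''(u+a)\le e^{|a|}\phi_t''(u). \tag{2}$$

We repeatedly use the following inequality, valid for $0\le m\le1$ and $\|x\|\le 1$:

$$\|(I-mxx^T)v\|^2\le\|v\|^2-m(x\cdot v)^2. \tag{3}$$

Together with the mean value theorem, it shows that $S_D$ is nonexpansive (cf. Hardt et al., 2016).

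### 2.1 Symbolic SGD

Run $D$ from a reference model $w_g$, and let $u_t$ be the margin seen at step $t$. Define

$$\lambda_t=\phi_t''(u_t),\qquad h_t(a)=\phi_t'(u_t+a)-\phi_t'(u_t).$$

The run from $w_g+\Delta w$ differs from the reference run by a vector $e_t$ satisfying

$$e_0=\Delta w,\qquad a_t=x_t\cdot e_{t-1},\qquad e_t=e_{t-1}-h_t(a_t)\,x_t. \tag{4}$$

We write $a_t(\Delta w)$ when the start matters. SymSGD replaces $h_t(a)$ by $\lambda_ta$, which gives the first-order combiner $M_{N,0}$, where

$$M_{t,i}=(I-\lambda_tx_tx_t^T)\cdots(I-\lambda_{i+1}x_{i+1}x_{i+1}^T),\qquad M_{t,t}=I.$$

### 2.2 Model Combiners

A *combiner* for $D$ at $w_g$ is a random message from which a decoder, without access to $D$, computes a prediction $C(w)$ for any $w$. It is *$(R,\eta)$-sound* if $\mathbb E\|C(w)-S_D(w)\|^2\le\eta^2$ for every fixed $w$ with $\|w-w_g\|\le R$.

**Theorem 2.1.** *Let $D$ be any sequence of $N$ regular examples, and let $w_g\in\mathbb R^f$, $R>0$ and $0<\varepsilon\le1$. One pass over $D$, using $O((R+1)Nf^2)$ operations, builds a combiner of expected size $O(e^{24R}f^2/\varepsilon^2)$ numbers. For every fixed $w$ with $\|w-w_g\|\le R$ and every fixed $\tilde w\in\mathbb R^f$,*

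$$\mathbb E\|C(\tilde w)-S_D(w)\|^2\le\|\tilde w-w\|^2+\varepsilon^2\|w-w_g\|^2. \tag{5}$$

*In particular, the combiner is $(R,\varepsilon R)$-sound. Decoding takes time linear in its size.*

The proof occupies Section 3 and the first part of Section 4.

Inequality (5) concerns starts chosen independently of the combiner's coins. A guarantee for all starts at once costs a further factor $O(f\log(3/\varepsilon))$ in size. Take that many independent combiners and an $\varepsilon R$-net of the ball with at most $(3/\varepsilon)^f$ points. By Markov's and Hoeffding's inequalities, with probability at least $0.99$, at every net point a majority of the predictions have error at most $2\varepsilon R$. To decode, round $w$ to the net and return a prediction that is within $4\varepsilon R$ of a majority of the predictions. The error is at most $7\varepsilon R$ on the whole ball.

### 2.3 The Parallel Algorithm

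Split $D$ into consecutive blocks $D_1,\dots,D_P$, one per processor. Let $w^{(0)}=w_g$ and $w^{(i)}=S_{D_i}(w^{(i-1)})$. We say that the run has *radius $R$* if $\|w^{(i)}-w_g\|\le R$ for all $i<P$.

**Theorem 2.2.** *Suppose the examples are regular, the run has radius $R$, and $0<\eta\le R$. If each processor sends one message of expected size $O(e^{24R}R^2Pf^2/\eta^2)$ numbers, a reducer can compute $\hat w$ with $\mathbb E\|\hat w-S_D(w_g)\|^2\le\eta^2$.*

*Proof.* Processor $i$ independently builds a combiner $C_i$ for $D_i$ at $w_g$, with $\varepsilon=\eta/(R\sqrt P)$. The reducer sets $\hat w^{(0)}=w_g$ and $\hat w^{(i)}=C_i(\hat w^{(i-1)})$. Since $\hat w^{(i-1)}$ is independent of $C_i$, inequality (5) shows that each block adds at most $\varepsilon^2R^2=\eta^2/P$ to the mean squared error. ∎

### 2.4 Examples

Let $g(u)=1/(1+e^{-u})$. Logistic regression with label $y\in\{0,1\}$ has $\phi'(u)=\alpha(g(u)-y)$. Then $\phi''=\alpha g(1-g)$ and $\phi'''=(1-2g)\phi''$, so the example is regular for $0\le\alpha\le4$. Least squares is regular for $0\le\alpha\le1$.

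A weight-decay step $w\mapsto(1-\xi)w$ with $0\le\xi\le1$ equals $f$ least-squares steps along the coordinate axes. It can therefore be inserted anywhere without affecting the size bound.

| Learner | Upper bound | Lower bound |
|---|---|---|
| Least squares | $f^2+f$ numbers, exact (Maleki et al., 2017) | |
| Logistic regression | $e^{O(R)}f^2$ numbers | $\Omega(e^{R/8}f^2)$ bits |
| Perceptron, unregularized hinge | $O(Nf)$ numbers (the data) | $\Omega(Nf)$ bits |

*Table 1. Size of $(R,1/100)$-sound combiners for $R\ge1$. The lower bounds hold in the parameter ranges of Theorem 5.1.*

## 3 Sparsifying a Model Combiner

Suppose for now that we have numbers $\sigma_t\in[0,R]$ such that

$$|a_t(\Delta w)|\le\sigma_t\quad\text{whenever }\|\Delta w\|\le R. \tag{6}$$

Put $\nu_t=\lambda_te^{-\sigma_t}$ and $\gamma_t=e^{\sigma_t}-1$. Sections 3.1 and 3.2 turn these bounds into a combiner. Sections 3.3 and 3.4 construct bounds that make the combiner small.

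### 3.1 Random Sampling

Let $\bar a$ be $a$ clipped to $[-\sigma_t,\sigma_t]$, and define the clipped remainder

$$\psi_t(a)=h_t(\bar a)-\lambda_t\bar a .$$

The function $\bar h_t(a)=\lambda_ta+\psi_t(a)$ agrees with $h_t$ on $[-\sigma_t,\sigma_t]$ and has slope $\lambda_t$ outside this interval. By (1) and (2), all its secant slopes lie in $[\nu_t,1]$, and

$$|\psi_t(a)|\le\lambda_t\gamma_t|a|. \tag{7}$$

Draw independent bits $B_t$ with means

$$\pi_t=\min\{1,\;t^{-2}+2\varepsilon^{-2}\lambda_te^{\sigma_t}\gamma_t^2\}.$$

We call example $t$ *sampled* if $B_t=1$. The combiner evaluates the recurrence

$$\tilde a_t=x_t\cdot\tilde e_{t-1},\qquad \tilde e_t=\tilde e_{t-1}-\Big(\lambda_t\tilde a_t+\frac{B_t}{\pi_t}\psi_t(\tilde a_t)\Big)x_t \tag{8}$$

from $\tilde e_0=\tilde w-w_g$, and returns $C(\tilde w)=S_D(w_g)+\tilde e_N$. Between sampled examples, this recurrence is linear.

### 3.2 The Variance of Sampling

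The factor $1/\pi_t$ can make a sampled step expansive. The next lemma shows that dissipation compensates for this in mean square.

**Lemma 3.1.** *If (6) holds, then (5) holds.*

*Proof.* Let $e_t$ follow (4) from $e_0=w-w_g$. Put $d_t=\tilde e_t-e_t$ and $z=x_t\cdot d_{t-1}$, and condition on $B_1,\dots,B_{t-1}$.

By (6), $h_t(a_t)=\bar h_t(a_t)$. The conditional mean of $d_t$ is therefore $(I-mx_tx_t^T)d_{t-1}$ for some $m\in[\nu_t,1]$. By (3), its squared norm is at most $\|d_{t-1}\|^2-\nu_tz^2$.

The conditional variance of $d_t$, summed over coordinates, is zero if $\pi_t=1$ or $\lambda_t\gamma_t=0$. Otherwise, by (7), it is at most

$$\frac{\lambda_t^2\gamma_t^2\tilde a_t^2}{\pi_t}\le\frac{\varepsilon^2}{2}\nu_t\tilde a_t^2\le\varepsilon^2\nu_t(a_t^2+z^2).$$

Since $\varepsilon\le1$, adding the two contributions gives

$$\mathbb E\|d_t\|^2\le\mathbb E\|d_{t-1}\|^2+\varepsilon^2\nu_ta_t^2. \tag{9}$$

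Applying (3) to (4) gives $\nu_ta_t^2\le\|e_{t-1}\|^2-\|e_t\|^2$. Summing (9) over $t$ proves the lemma. ∎

### 3.3 Bounding the Margins

The trivial choice $\sigma_t=R$ can sample a constant fraction of all examples. We obtain better bounds by growing the ball of starts in small increments.

Let $J=\lceil16R\rceil$ and $\kappa=R/J\le1/16$. Set $\sigma_t^0=\gamma_t^0=0$. For each level $j=1,\dots,J$, set $Q_0^j=I$ and define

$$
\begin{aligned}
\beta_t^j&=\min\Big\{1,\sqrt{2\,x_t^TQ_{t-1}^jx_t}\Big\},\qquad \sigma_t^j=\sigma_t^{j-1}+\kappa\beta_t^j,\\
\nu_t^j&=\lambda_te^{-\sigma_t^j},\qquad \gamma_t^j=e^{\sigma_t^j}-1,\\
Q_t^j&=(I-\nu_t^jx_tx_t^T)\,Q_{t-1}^j\,(I-\nu_t^jx_tx_t^T)+4\lambda_t(\gamma_t^j)^2x_tx_t^T .
\end{aligned}\tag{10}
$$

Superscripts denote levels. Each $Q_t^j$ is positive semidefinite, and $\sigma_t^j\le j\kappa$. All levels can be computed in a single pass, at cost $O(Jf^2)$ per example.

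**Lemma 3.2.** *If $\|\Delta w\|\le j\kappa$, then $|a_t(\Delta w)|\le\sigma_t^j$ for every $t$.*

*Proof.* We use induction on $j$ and, within a level, on $t$. Level $0$ is trivial. Fix $j\ge1$, drop the superscript $j$, and assume the claim for all times $i<t$.

Take any $\Delta w$ in the ball of radius $j\kappa$ and any unit vector $v$. Let $p_i$ and $b_i$ be the derivatives of $e_i$ and $a_i$ at $\Delta w$ in direction $v$. With $\mu_i=h_i'(a_i(\Delta w))\in[0,1]$, we have

$$p_0=v,\qquad b_i=x_i\cdot p_{i-1},\qquad p_i=(I-\mu_ix_ix_i^T)p_{i-1}.$$

By (3),

$$|b_t|\le1,\qquad\sum_i\mu_ib_i^2\le1. \tag{11}$$

Indices with $\lambda_i=0$ have $\mu_i=\nu_i=0$ by (2), and we omit them from the sums below. For the other indices $i<t$, the induction hypothesis and (2) give $\nu_i\le\mu_i\le\lambda_ie^{\sigma_i}$. Hence

$$\frac{(\mu_i-\nu_i)^2}{\mu_i}\le\lambda_ie^{\sigma_i}(1-e^{-2\sigma_i})^2\le4\lambda_ie^{\sigma_i}(1-e^{-\sigma_i})^2\le4\lambda_i\gamma_i^2. \tag{12}$$

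Define $L_{t,i}$ like $M_{t,i}$, with $\nu$ in place of $\lambda$. Unrolling the identity $p_i=(I-\nu_ix_ix_i^T)p_{i-1}-(\mu_i-\nu_i)b_ix_i$ yields

$$b_t=x_t^TL_{t-1,0}\,v-\sum_{i<t}(\mu_i-\nu_i)\,b_i\;x_t^TL_{t-1,i}\,x_i .$$

By Cauchy–Schwarz, (11) and (12),

$$
\begin{aligned}
b_t^2&\le\Big(1+\sum_{i<t}\mu_ib_i^2\Big)\Big(\|L_{t-1,0}^Tx_t\|^2+\sum_{i<t}\frac{(\mu_i-\nu_i)^2}{\mu_i}(x_t^TL_{t-1,i}x_i)^2\Big)\\
&\le2\Big(\|L_{t-1,0}^Tx_t\|^2+\sum_{i<t}4\lambda_i\gamma_i^2(x_t^TL_{t-1,i}x_i)^2\Big)\\
&=2\,x_t^TQ_{t-1}x_t .
\end{aligned}
$$

The last equality is (10) unrolled. Thus $|b_t|\le\beta_t$, so $a_t$ is $\beta_t$-Lipschitz on the ball of radius $j\kappa$.

The point $(1-1/j)\Delta w$ lies in the ball of radius $(j-1)\kappa$ and is within distance $\kappa$ of $\Delta w$. Therefore $|a_t(\Delta w)|\le\sigma_t^{j-1}+\kappa\beta_t=\sigma_t^j$. ∎

The choice of $\nu_i$ matters here. We compare the true dynamics with a linear system that uses a *lower bound* on the curvature over all starts. The discrepancy can then be charged to the dissipation in (11) without losing a factor $e^R$ at each level.

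### 3.4 The Number of Samples

**Lemma 3.3.** *For every $N$, we have $\sum_{t=1}^N\lambda_t(\gamma_t^J)^2\le4^Jf$.*

*Proof.* Let $\Gamma_j=\big(\sum_t\lambda_t(\gamma_t^j)^2\big)^{1/2}$, so that $\Gamma_0=0$. Fix $j\ge1$ and drop the superscript $j$. Taking traces in (10) and using $\nu_t\|x_t\|^2\le1$ gives

$$\operatorname{tr}Q_t\le\operatorname{tr}Q_{t-1}-\nu_t\,x_t^TQ_{t-1}x_t+4\lambda_t\gamma_t^2 .$$

Since $\operatorname{tr}Q_0=f$ and $\operatorname{tr}Q_N\ge0$, it follows that

$$\sum_t\nu_t\beta_t^2\le2f+8\Gamma_j^2. \tag{13}$$

Next, because $e^z-1\le2z$ on $[0,1]$,

$$\gamma_t=e^{\kappa\beta_t}\gamma_t^{j-1}+e^{\kappa\beta_t}-1\le e^\kappa\gamma_t^{j-1}+2\kappa\beta_t .$$

Because $\beta_t\le1$ and $1-e^{-\sigma_t/2}\le\gamma_t/2$, we also have $\beta_t\le\beta_te^{-\sigma_t/2}+\gamma_t/2$. Combining these,

$$\gamma_t\le e^\kappa\gamma_t^{j-1}+\kappa\gamma_t+2\kappa\beta_te^{-\sigma_t/2}.$$

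Take the $\ell_2$ norm over $t$ with weights $\lambda_t$, and apply (13):

$$\Gamma_j\le e^\kappa\Gamma_{j-1}+\kappa\Gamma_j+2\kappa\big(\sqrt{2f}+\sqrt8\,\Gamma_j\big).$$

For $\kappa\le1/16$, this gives $0.58\,\Gamma_j\le1.07\,\Gamma_{j-1}+0.18\sqrt f$. Hence $\Gamma_j\le2\Gamma_{j-1}+\sqrt f$, and so $\Gamma_J\le(2^J-1)\sqrt f$. ∎

We take $\sigma_t=\sigma_t^J$. Lemma 3.2 gives (6), and Lemma 3.3 bounds the expected number of sampled examples:

$$\sum_t\pi_t\le2+2\varepsilon^{-2}e^R4^Jf\le2+8e^{24R}f/\varepsilon^2. \tag{14}$$

## 4 Implementation

**Storage.** Storing a matrix between every two samples would lose a factor $f$. Instead, cut the sequence immediately after every $f$-th sampled example. Consider a segment $(t_0,t_*]$ with samples $t_1<\dots<t_k$, where $k\le f$. Put $c_i=\psi_{t_i}(\tilde a_{t_i})/\pi_{t_i}$. Unrolling (8) gives

$$
\begin{aligned}
\tilde a_{t_i}&=x_{t_i}^TM_{t_i-1,t_0}\,\tilde e_{t_0}-\sum_{l<i}\big(x_{t_i}^TM_{t_i-1,t_l}\,x_{t_l}\big)c_l,\\
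\tilde e_{t_*}&=M_{t_*,t_0}\,\tilde e_{t_0}-\sum_{l\le k}\big(M_{t_*,t_l}\,x_{t_l}\big)c_l .
\end{aligned}\tag{15}
$$

The coefficients in (15) form four matrices, each of size at most $f\times f$. The message contains these matrices for every segment, the values $(\phi_t,u_t,\sigma_t,\pi_t)$ for every sample, and the vector $S_D(w_g)-w_g$. The decoder computes $c_1,\dots,c_k$ in order and then $\tilde e_{t_*}$, using $O(f^2)$ operations per segment.

The encoder maintains $M_{t,t_0}$ and at most $f$ vectors $M_{t,t_l}x_{t_l}$, at cost $O(f^2)$ per example. With $m$ samples there are at most $1+m/f$ segments, so the message has $O(f^2+mf)$ numbers. Together with (14) and Lemma 3.1, this proves Theorem 2.1. ∎

**Precision.** The lower bounds count bits, so we check that the message does not rely on long numbers.

**Lemma 4.1.** *Consider logistic regression, let $\eta>0$, and let $\Lambda\ge N+f+R+1/\eta$. Each number in the message can be rounded to $O(\log\Lambda)$ bits so that, whenever $\|\tilde w-w_g\|\le\Lambda$, the root-mean-square error bound given by (5) increases by at most $\eta$.*

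*Proof.* See Appendix A.1. ∎

**Frequency of communication.** When $e^{24R}$ is too large, the processors can use a smaller radius and communicate more often. In a *round*, all processors simultaneously broadcast one message each.

**Theorem 4.2.** *Suppose the examples are regular and the run has radius $R$. Let $1\le\rho\le R$ and $0<\eta\le1/2$. There is a protocol with*

$$k=\lceil4R(1+\ln P)/\rho\rceil$$

*rounds and messages of at most $e^{24\rho}f^2(PR/\eta)^{O(1)}$ numbers that, with probability at least $3/4$, outputs a model within $\eta$ of $S_D(w_g)$.*

*Proof.* We use the anchoring device of Halpern (1967). For $\theta\in[0,1]$, define

$$z_0(\theta)=w_g,\qquad z_i(\theta)=\theta w_g+(1-\theta)S_{D_i}(z_{i-1}(\theta)).$$

Then $z_i(1)=w_g$ and $z_i(0)=w^{(i)}$. For $i<P$, nonexpansiveness and induction give $\|z_i(\theta)-w^{(i)}\|\le R$, and also $\|S_{D_i}(z_{i-1}(\theta))-w_g\|\le2R$. Differentiating in $\theta$ gives $\|z_i'\|\le2R+(1-\theta)\|z_{i-1}'\|$, so

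$$\|z_i'(\theta)\|\le2R\min\{P,1/\theta\}.$$

The right side integrates to $2R(1+\ln P)$. Hence there are values $1=\theta_0>\dots>\theta_k=0$, depending only on $P$ and $k$, between which each $z_i$ with $i<P$ moves by at most $\rho/2$.

The protocol maintains estimates $\hat z_i$, all initially equal to $w_g$. In round $j$, processor $i$ broadcasts a fresh combiner $C_i$ of radius $\rho$ at the current $\hat z_{i-1}$, with $\varepsilon=\eta/(\rho P\sqrt{8k})$. Everyone then recomputes $\hat z_i=\theta_jw_g+(1-\theta_j)C_i(\hat z_{i-1})$ for $i=1,\dots,P$ in order.

Suppose the old estimates were within $\eta$ of the points $z_i(\theta_{j-1})$. Since $\eta\le\rho/2$, each $z_{i-1}(\theta_j)$ lies within $\rho$ of the center of $C_i$. By (5), each new estimate has conditional mean squared error at most $P\varepsilon^2\rho^2=\eta^2/(8kP)$. By Markov's inequality and a union bound, all estimates in all rounds are within $\eta$ of their targets with probability at least $7/8$.

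Finally, abort if a message exceeds $8kP$ times the bound on its expected size. This happens with probability at most $1/8$. ∎

For logistic regression, suppose $P\ge2$, $R\ge1$ and $s\ge(fPR\log(2N)/\eta)^{C}$ for a large constant $C$. Take $\rho=(\ln s)/48$, or use Theorem 2.2 if this exceeds $R$. With Lemma 4.1, we obtain $O(1+R\log P/\log s)$ rounds of $s$-bit messages.

## 5 Lower Bounds

The following bounds allow arbitrary encodings, shared randomness and unlimited computation. The hard instances have learning rate 1 and examples of norm at most 1. Their reference model $w_g$ is public and has one large coordinate, which supplies offsets to the margins.

**Theorem 5.1.** *There are absolute constants $C,c>0$ for which the following hold.*

*(a) Let $R\ge C$ and $f\ge CR$. For logistic regression, every $(R,1/100)$-sound combiner needs $\Omega(e^{R/8}f^2)$ bits in expectation on some sequence of $O(e^{R/8}f)$ examples.*

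*(b) Let $f\ge C$ and $1\le N\le e^{cf}$. For the perceptron and for the unregularized hinge loss, every $(1,1/100)$-sound combiner needs $\Omega(Nf)$ bits in expectation on some sequence of $N$ examples.*

*Proof.* See Appendix A.3. ∎

In the range of part (a), the optimal size is therefore $f^2e^{\Theta(R)}$, up to the word length in Lemma 4.1. In particular, an $f\times k$ sketch with $k\ll f$ and short entries cannot be sound in the worst case.

**Theorem 5.2.** *There are absolute constants $C,c>0$ for which the following holds. Let $R\ge C$, $f\ge CR^3$, $s\ge R$ and*

$$1\le r\le\min\{P-1,\;cR/\ln s\}.$$

*No protocol with $r$ rounds of $s$-bit messages approximates $S_D(w_g)$ within distance 1, with probability at least $3/4$, on all logistic runs of radius $R$ with $s^{O(1)}$ examples.*

*Proof.* See Appendix A.4. ∎

Where both results apply and $1\le R/\log s\le P$, Theorem 4.2 is thus optimal up to a factor $O(\log P)$.

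## 6 Related Work

The closest work is that of Maleki et al. (2017), which introduced model combiners and the one-round reduction used in Theorem 2.2. Their random projection approximates the Jacobian, whereas our sampling approximates what the Jacobian omits.

One-round time parallelism goes back to Nievergelt (1964), who interpolates between runs started from many initial values, at a cost exponential in the dimension. Parareal (Lions et al., 2001) and parallel Newton methods (Lim et al., 2024; Gonzalez et al., 2025) instead correct a guessed trajectory over several rounds. Communication-avoiding SGD (Devarakonda and Demmel, 2020) reproduces several steps at once using Gram matrices, whose size grows with the number of steps.

Gunn (2026) sketches higher-order Taylor coefficients of a learning algorithm to predict the effect of deleting data. That method covers far more general models, but assumes that the coefficients decay. Theorem 2.1 needs no such assumption and holds at every radius. Chatziafratis et al. (2019) show that online gradient descent for soft-margin SVMs can encode polynomial-space computations. Theorem 5.1(b) is an unconditional communication bound in a similar spirit.

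Sampling according to worst-case importance is the sensitivity framework of Langberg and Schulman (2010). It has been applied to the logistic loss by Huggins et al. (2016) and Munteanu et al. (2018). The latter paper and Dexter et al. (2024) also prove space lower bounds by encoding information that individual queries recover, as we do. Those works summarize a *sum* of losses. Here the object is an ordered *composition*, and the importance of an example depends on what all earlier steps did to the ball of starts.

Several of our tools have precedents. Using the Hessian as a control variate appears in Gower et al. (2018). Recurrence (10) resembles ellipsoidal bounds on reachable sets (Schweppe, 1968), and its trace bound is related to online leverage scores (Cohen et al., 2016). The communication argument in Appendix A.4 is a version of pointer chasing (Nisan and Wigderson, 1993). To our knowledge, the bound in Lemmas 3.2 and 3.3, and the resulting combiner, are new.

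## 7 Conclusion

At bounded staleness and fixed accuracy, any number of stable logistic SGD steps can be summarized by as many numbers as their Jacobian, up to a constant factor. That factor must grow exponentially with the staleness, and no comparable summary exists for the perceptron or the hinge loss. The best constant in the exponent and the optimal dependence on $\varepsilon$ remain open, as does building a sound combiner with work close to that of one SGD pass.

## A Appendix

### A.1 Proof of Lemma 4.1

The vector $S_D(w_g)-w_g$ has norm at most $4N$, and the matrix entries in (15) lie in $[-1,1]$. The function $\psi_t/\pi_t$ is determined by $\alpha_t$, $u_t$, $\sigma_t$ and $1/\pi_t\le N^2$. It is bounded by $N^2R$, and it is $\Lambda^{O(1)}$-Lipschitz in its argument and in these four parameters. Clipping $u_t$ to $[-C\Lambda,C\Lambda]$ changes it by at most $\Lambda^{O(1)}e^{-(C-1)\Lambda}$. All states of (8) have norm $\Lambda^{O(1)}$.

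Round every transmitted number to within $\Lambda^{-C}$, for a large constant $C$. Within each segment, define $\tilde e_t$ by exact linear propagation of the decoder's starting state and of the coefficients $c_i$ it actually computes. At the end of the segment, reset $\tilde e_t$ to the decoder's computed state.

This process follows (8) with an added disturbance of norm at most $\eta/(2N)$ per step. The disturbance at step $t$ depends only on $B_1,\dots,B_t$, so $d_{t-1}$ remains independent of $B_t$. The proof of (9) and Minkowski's inequality give

$$\|d_t\|_{L^2}\le\big(\|d_{t-1}\|_{L^2}^2+\varepsilon^2\nu_ta_t^2\big)^{1/2}+\frac{\eta}{2N}.$$

By induction, the disturbances add at most $\eta/2$ to the final bound. Rounding $S_D(w_g)-w_g$ adds at most another $\eta/2$. ∎

### A.2 Gates

Write a model as $(e,\omega)$, where $\omega$ is the last coordinate. For $\|x\|\le3/4$ and $b>0$, the *gate* $(x,b)$ is the nonexpansive map

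$$e\mapsto e-\big(g(x\cdot e-b)-g(-b)\big)x .$$

Start with $\omega=W^2$, and consider two consecutive logistic examples with label 0, learning rate 1, and features

$$(x,\,-b/W^2)\qquad\text{and}\qquad(-g(-b)x,\;1/W).$$

Over a fixed finite sequence of such pairs, $\omega$ changes by $O(1/W)$. As $W\to\infty$, the first margin tends to $x\cdot e-b$ and the second tends to $+\infty$. The pair therefore converges to the gate.

Each proof below involves finitely many sequences and starts. We may thus fix one $W$ for which all features have norm at most 1 and all states are within $1/1000$ of those produced by the gates.

### A.3 Proof of Theorem 5.1

Let $n=\lfloor(f-1)/2\rfloor$, and view $e$ as two blocks of $n$ coordinates, ignoring any spare coordinate. The reference model has $e=0$ and $\omega=W^2$.

Let $T\le e^{n/100}$. Fix *keys* $k_1,\dots,k_T\in\{\pm n^{-1/2}\}^n$ with $|k_i\cdot k_j|\le1/4$ for $i\ne j$. By Hoeffding's inequality, random keys have this property with probability at least $3/4$ when $n$ is large. The data will encode a matrix $V$ of *values* $v_1,\dots,v_T\in\{\pm n^{-1/2}\}^n$ through the vectors $x_j=(k_j,v_j)/2$.

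**Logistic regression.** Put $q=\lfloor e^{R/8}\rfloor$ and $T=qn$. This satisfies $T\le e^{n/100}$ when $C$ is large.

An $n\times qn$ matrix with independent uniform entries $\pm n^{-1/2}$ has operator norm at most $C_0\sqrt q$ with probability at least $3/4$, for an absolute constant $C_0$ (Vershynin, 2018, Theorem 4.4.5). Choose the keys to satisfy this bound as well. Restrict $V$ to the set $\mathcal V$ of matrices satisfying it, so that $|\mathcal V|\ge2^{nT-1}$. The matrix with columns $x_j$ then has norm at most $C_0\sqrt q$.

Apply the gates $(x_j,3R/8)$ in order, starting from $e_0=(Rk_i,0)$. Write $a_j=x_j\cdot e_{j-1}$ and $e_j=e_{j-1}-c_jx_j$. By (3), $\sum_jc_ja_j\le R^2$, and every term of this sum is nonnegative.

We claim that $\|e_t-e_0\|\le2$ for all $t$. Suppose this holds before time $t$. For $j\le t$ with $j\ne i$, we have $|a_j|\le R/8+2$. Since $g'(u)\le e^u$, this gives $c_j^2\le e^{2-R/4}c_ja_j$. Therefore, for large $R$,

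$$\Big\|\sum_{j\le t,\;j\ne i}c_jx_j\Big\|\le C_0\sqrt q\;e^{1-R/8}R\le\frac1{1000}.$$

Since $\|c_ix_i\|\le1$, the claim follows by induction.

Moreover $a_i\ge R/2-2$, so $0.999\le c_i\le1$ for large $R$. The second block of the true SGD output is thus within $1/250$ of $-v_i/2$.

**Perceptron and hinge loss.** Put $T=N$, and let $\mathcal V$ contain all value matrices. An example with label $-1$ subtracts its feature vector when its margin exceeds $-\theta$, where $\theta=0$ for the perceptron and $\theta=1$ for the hinge loss. Give example $j$ the features $(x_j,-(3/8+\theta)/W^2)$. Up to an error that vanishes as $W\to\infty$, it fires when $x_j\cdot e>3/8$.

Start from $e_0=(k_i,0)$. Earlier examples see $x_j\cdot e\le1/8$ and do not fire. Example $i$ sees $1/2$ and fires, leaving $e=(k_i,-v_i)/2$. Later examples see at most $1/16+1/4<3/8$ and do not fire. The second block of the output is exactly $-v_i/2$.

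**Counting.** Suppose a sound combiner has expected length at most $\ell$ on every $V\in\mathcal V$. Querying each of the $T$ starts gives an estimate of each $-v_i/2$ with root-mean-square error at most $1/50$. Each wrong sign contributes at least $1/(4n)$ to the squared error. Hence the expected fraction of wrongly decoded entries of $V$ is at most $1/625$.

By Markov's inequality, with probability at least $1/2$ the message has at most $4\ell$ bits and at most $1\%$ of the entries are wrong. Fix the coins so that this holds for at least half of $\mathcal V$.

There are fewer than $2^{4\ell+1}$ such messages. Each accounts for at most $2^{0.1nT}$ matrices, by the entropy bound on the size of a Hamming ball. Thus $4\ell+3\ge0.9\,nT$, which proves both parts. ∎

### A.4 Proof of Theorem 5.2

**A communication problem.** Let $K=16r^3s$. Processor $l\le r+1$ holds an independent uniformly random function $F_l:\mathbb Z_K\to\mathbb Z_K$. Set

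$$z_0=z_1=0,\qquad z_{l+1}=z_{l-1}+F_l(z_l).$$

We claim that $r$ rounds cannot predict $z_{r+2}$ with probability greater than $5/16$. By averaging, we may assume that the protocol is deterministic.

Let $V_j$ consist of the first $j$ rounds together with $z_0,\dots,z_{j+1}$. Each event $\{V_j=v\}$ is a product of conditions on the individual functions, so the functions are independent given $V_j$. Let $\tau_j$ be the expected total variation distance between the law of $z_{j+2}$ given $V_j$ and the uniform law. Then $\tau_0=0$.

For $j\ge1$, let $U$ consist of $V_{j-1}$ and the round-$j$ message of processor $j+1$. By conditional independence:

- $F_{j+1}$ has the same law given $V_j$ as given $U$;
- $z_{j+1}$ has the same law given $U$ as given $V_{j-1}$.

Let $t(U,a)\in[0,1]$ be the distance from uniform of the law of $F_{j+1}(a)$ given $U$. Then

$$\tau_j=\mathbb E\,t(U,z_{j+1})\le\tau_{j-1}+\frac1K\sum_a\mathbb E\,t(U,a).$$

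Given all the other functions, $U$ is determined by $j$ messages of processor $j+1$. Hence $I(F_{j+1};U)\le js$. The entries of $F_{j+1}$ are independent, so $\sum_aI(F_{j+1}(a);U)\le rs$. Pinsker's and Jensen's inequalities now give $\tau_j\le\tau_{j-1}+\sqrt{rs/K}$. Thus $\tau_r\le1/4$, and the success probability is at most $1/4+1/K\le5/16$.

**Encoding the problem in SGD.** Let $A=R/3$. Choose unit vectors $k_{a,b}\in\mathbb R^n$, indexed by $\mathbb Z_K^2$, with pairwise inner products at most $1/A$ in absolute value. By Hoeffding's inequality, $n=\lceil10A^2\ln K\rceil$ suffices. The hypotheses give $K\le16s^4$ and $\ln s\le cR$, so $n=O(R^3)$.

Let $e$ consist of two blocks of $n$ coordinates. Initially it is $Ak_{0,0}$ in the first block and zero in the second. Processor $l$ will move the state from one block to the other while applying the bijection

$$(a,b)\mapsto(b,\;a+F_l(b))$$

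to its index. Any processors beyond $r+1$ hold no examples. Put

$$m=\lceil4A\rceil,\qquad\delta=\frac{A}{2(r+1)m},\qquad G=\frac{A}{40(r+1)}.$$

For each pair $(a,b)$ in turn, processor $l$ applies $m$ gates defined as follows. Let $p$ be $k_{a,b}$ in the source block, and let $p'$ be $k_{b,a+F_l(b)}$ in the other block. For $0\le i\le m$, define the spiral

$$y_i=\big(A-((l-1)m+i)\delta\big)\Big(\cos\frac{\pi i}{2m}\,p+\sin\frac{\pi i}{2m}\,p'\Big).$$

The gates are $(x_i,G)$ with $x_i=y_{i-1}-y_i$, for $i=1,\dots,m$. All the $y_i$ have norm in $[A/2,A]$, and

$$\|x_i\|\le\delta+\frac{\pi A}{2m}<\frac12,\qquad x_i\cdot y_{i-1}\ge\frac{A\delta}{2}\ge2G .$$

Define an ideal trajectory that follows the spiral of the current pair $(z_{l-1},z_l)$ and stands still during all other gates. On that spiral, each gate misses the next ideal point by at most $2e^{-G}$.

At any other gate, the ideal state is a multiple of a key different from the key used by that gate in the same block. For the target block, this uses bijectivity. Hence $|x_i\cdot e|\le1$, and the gate moves the ideal state by at most $e^{1-G}$.

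Since gates are nonexpansive, the true and ideal trajectories differ by at most

$$3(r+1)K^2m\,e^{-G}\le s^{O(1)}\,s^{-1/(240c)}\le\frac1{10}$$

when $c$ is small enough. The run therefore has radius at most $2A+1\le R$, and it uses $s^{O(1)}$ examples.

The run ends within $1/5$ of $(A/2)\,k_{z_{r+1},z_{r+2}}$ in a known block. For large $R$, these candidate endpoints are more than 3 apart. An approximation within distance 1 would reveal $z_{r+2}$, contradicting the claim. ∎
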